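# The optimal rate of convergence of the magnetization for the perceptron model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Ising perceptron with $N$ spins, Gaussian patterns and a bounded measurable potential, when the number of patterns is a fixed and small enough proportion of $N$. Assuming that the limit law of $\langle\sigma_1\rangle$ is not a point mass, we show that the squared Wasserstein distance between $(\langle\sigma_1\rangle,\dots,\langle\sigma_m\rangle)$ and its i.i.d. limit is of exact order $m^2/N^2$, uniformly in $2\le m\le N$. The upper bound also holds for $m=1$. The previous bound was $N^{-1/2}$, for fixed $m$ and a smooth potential.

**Keywords:** spin glasses, perceptron model, cavity method, Stein kernel.

## 1 Introduction

A perceptron with $N$ binary synapses is described by a point $\sigma$ of $\Sigma_N=\{-1,1\}^N$. To study how it stores $M$ random patterns, one scores its response to each pattern by a function $u:\mathbb R\to\mathbb R$, and considers the Gibbs measure on $\Sigma_N$ with Hamiltonian

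$$-H_{N,M}(\sigma)=\sum_{k\le M}u\Big(N^{-1/2}\sum_{i\le N}g_{i,k}\sigma_i\Big).$$

The $g_{i,k}$ are independent standard Gaussian variables. We write $\langle\cdot\rangle$ for the Gibbs average and $\alpha=M/N$.

For small $\alpha$, Talagrand [12, Chapter 3] proved that this model is replica symmetric. The magnetizations $\langle\sigma_i\rangle$ should then resemble independent copies of $\tanh(r^{1/2}\xi)$, where $\xi$ is standard Gaussian and $r$ is given by (2) below. For a family $z=(z_1,\dots,z_m)$ of independent standard Gaussian variables, coupled in some way with the disorder, set

$$\mathcal E_m(z)=\sum_{i\le m}\mathbf E\Big[\big(\langle\sigma_i\rangle-\tanh(r^{1/2}z_i)\big)^2\Big].$$

Márquez-Carreras, Rovira and Tindel [7, Theorem 1.1] constructed a family with $\mathcal E_m(z)\le\kappa_mN^{-1/2}$, for fixed $m$ and a bounded $u$ with twelve controlled derivatives. They expected the best rate to be $N^{-1}$. Wee and Tatikonda [14] later described the Gibbs marginal of a fixed number of spins, through a general theorem whose rate is $N^{-1/2+\varepsilon}$. The free energy is now known in much greater generality [2, 10], but its limit does not give a rate for $\mathcal E_m$.

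We determine the rate, together with its dependence on $m$, and remove the smoothness assumption.

**Theorem 1.1** *There is a universal constant $L$ with the following property. Assume*

**(H)** *$u$ is Borel measurable, $|u|\le D$, and $L\alpha e^{LD}\le1$.*

*1. If $r>0$, then for every $1\le m\le N$ there are independent standard Gaussian variables $z_1,\dots,z_m$, functions of the disorder, such that*

$$\mathcal E_m(z)\le\frac{\kappa}{r^3}\,\frac{m^2}{N^2}.\tag{1}$$

*For any $r\ge0$, every family $z$ satisfies $\mathcal E_m(z)\le\kappa m(r+N^{-1})$. The constant $\kappa$ depends only on $D$.*

*2. Fix $u$ and $\alpha_*>0$ satisfying (H), with $\mathbf E[\xi e^{u(\xi)}]\ne0$, and let $M=\lfloor\alpha_*N\rfloor$. There are $c>0$ and $N_0$ such that, for $N\ge N_0$ and $2\le m\le N$, every family $z$ satisfies*

$$\mathcal E_m(z)\ge c\,\frac{m^2}{N^2}.$$

The condition $\mathbf E[\xi e^{u(\xi)}]\neq0$ is equivalent to $r>0$. In the setting of part 2, a fixed number of magnetizations therefore converge at rate $N^{-2}$, faster than the rate expected in [7]. In the same setting, $\inf_z\mathcal E_m(z)$ tends to zero if and only if $m=o(N)$, and it stays bounded even for $m=N$.

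Part 1 allows $u$ and $\alpha$ to depend on $N$. It contains the theorem of [7]: use (1) when $r\ge N^{-1/2}$, and the second bound otherwise. We prove no lower bound for $m=1$, and we have not optimized the power of $r$.

Here is the idea of the proof. We construct a Stein kernel for the vector of fields $h_i=\tanh^{-1}\langle\sigma_i\rangle$, and apply a transport inequality of Ledoux, Nourdin and Peccati [6]. The usual kernel from Malliavin calculus [8] has entries that differ from those of $r\,\mathrm{Id}$ by terms of order $N^{-1/2}$, which is too much. We cancel these terms by two corrections that preserve the Stein identity. The first comes from rotating the patterns in the plane spanned by a coordinate axis and the magnetization vector.

Stein's method was brought to spin glasses by Chatterjee [4]. The rate $m^2/N^2$ is the one found by Lacker [5] for the relative entropy of marginals of mean field measures without disorder. Our cumulant estimates have earlier analogues for the Sherrington–Kirkpatrick model [1, 3]. The only result on the perceptron that we use without proof is Talagrand's overlap estimate.

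Section 2 recalls that estimate and reduces the problem to a smooth potential. Section 3 defines the kernel and states its main property, Proposition 3.1. Section 4 studies the addition of one pattern, and Section 5 deduces bounds on cumulants. Proposition 3.1 is proved in Section 6, and Theorem 1.1 in Section 7.

## 2 Preliminary results

For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm of the array of entries, and a dot denotes the corresponding inner product. We set $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. Constants $L$ depend only on the exponents and orders of derivatives under consideration. Constants $\kappa$ may also depend on $D$.

We write $X=\mathcal O(\varepsilon)$ if, for every $p\ge2$, there are $L,\kappa$ such that $\|X\|_p\le\kappa\varepsilon$ whenever $L\alpha e^{LD}\le1$ and $N\ge\kappa$. By Hölder's inequality, such estimates can be multiplied. The proof uses finitely many of them, with finitely many exponents, so a single $L$ suffices in (H). We always assume that $N$ is large, since part 1 is trivial for bounded $N$.

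Put $U=e^u$, $V_q(x)=\mathbf E\,U(x+(1-q)^{1/2}\xi)$, and

$$\Phi(r)=\mathbf E\tanh^2(r^{1/2}\xi),\qquad\Psi(q)=\mathbf E\big[(\log V_q)'(q^{1/2}\xi)^2\big].$$

We have $0<\Phi'\le1$. Differentiating the Gaussian kernel gives $|\Psi|+|\Psi'|\le Le^{LD}$ on $[0,1/2]$. Under (H), the map $q\mapsto\Phi(\alpha\Psi(q))$ is thus a contraction of $[0,1/2]$. We let $(q,r)$ be the resulting solution of

$$q=\Phi(r),\qquad r=\alpha\Psi(q).\tag{2}$$

It is Lipschitz in $\alpha$, and $r/L\le q\le r\le1$. Moreover $r=0$ exactly when $\Psi(0)=0$, that is, when $\mathbf E[\xi U(\xi)]=0$.

Write $s=N^{-1/2}\sigma$, and let $R=s\cdot s'$ be the overlap of two replicas. The next result is from [12, Chapter 3], in the form recalled in [7, Proposition 2.3]. (The factor $\alpha$ is missing from the smallness condition printed in [7]; compare [13, Proposition 3.1].)

**Proposition 2.1** *Assume (H), and $|u^{(l)}|\le e^{N/L}$ for $1\le l\le12$. Then, for all $n\geq 1$, with $\kappa$ independent of $n$,*

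$$\mathbf E\langle(R-q)^{2n}\rangle\le(\kappa n/N)^n,\qquad|\mathbf E\langle R\rangle-q|\le\kappa/N.\tag{3}$$

We also use a counting argument in the spirit of [12]. Let $\mu$ be a probability on $\Sigma_N$ with $\mu(\sigma)\le2^{1-N}e^{2DM}$ for all $\sigma$. Every Gibbs measure below has this property. Hoeffding's inequality gives

$$\mu^{\otimes2}(|R|>\eta)\le4e^{-\eta^2N/4}\qquad\text{if }8D\alpha\le\eta^2.\tag{4}$$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup, and $\mathrm{He}_n$ the orthonormal Hermite polynomials. For a standard Gaussian vector $g$, we have $\mathbf E[\mathrm{He}_n(g\cdot s)\mathrm{He}_{n'}(g\cdot s')]=\mathbf 1_{n=n'}R^n$.

**Lemma 2.2** *Let $\varepsilon=N^{-3}$. Replacing $U$ by $P_\varepsilon U$ changes $\langle\sigma_i\rangle$ by at most $\kappa N^{-2}$ in $L^2$, and changes $q$ by at most $\kappa\varepsilon$.*

**Proof:** Replace the potential one pattern at a time. Let $g$ be the current pattern and $\mu$ the Gibbs measure of the others, so that $\langle\sigma_i\rangle=\mu(\sigma_iU(g\cdot s))/\mu(U(g\cdot s))$. If $U=\sum c_n\mathrm{He}_n$ and $|\psi|\le1$, then (4) gives

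$$\mathbf E_g\big[\mu\big(\psi(\sigma)(U-P_\varepsilon U)(g\cdot s)\big)^2\big]\le\sum_nc_n^2\min(1,n\varepsilon)^2\big(2^{-n}+4e^{-N/16}\big)\le\kappa\varepsilon^2.$$

The denominators are at least $e^{-D}$, so each replacement costs $\kappa\varepsilon$. This proves the first claim. The function $\Psi(q)$ becomes $e^{-2\varepsilon}\Psi(e^{-2\varepsilon}q)$, so the second claim follows from the contraction property. □

It is therefore enough to prove Theorem 1.1 with $P_\varepsilon U$ in place of $U$, keeping the original $q$ and $r$. **We make this replacement from now on.** Then $e^{-D}\le U\le e^D$ and $|U^{(b)}|\le\kappa N^{3b/2}$. In particular (3) holds, and it also holds for any smaller number of patterns with the corresponding $q$. The random variables that we differentiate below are smooth, with derivatives of polynomial growth.

We end with the Gaussian tools. A *vertex* is a spin index ($i,j,l$) or a pattern index ($k$), the two sets being regarded as disjoint. Let $G$ be the $M\times N$ matrix with $(k,i)$ entry $g_{i,k}$. For a vertex $a$, let $g_a$ be the corresponding column or row, and $\mathbf E_a$ the expectation over $g_a$ alone. We write $\nabla$, $\nabla_a$, $\nabla_{ki}$ for differentiation in $G$, $g_a$, $g_{i,k}$. The Gaussian adjoints of $\nabla$ and $\nabla_a$ are $\delta$ and $\delta_a$. Thus $\delta(X\omega)=X\delta\omega-\nabla X\cdot\omega$.

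The Gaussian Poincaré inequality [11] and Meyer's inequality [9, Section 1.5] state that, for $p\ge2$ and with dimension-free constants,

$$\|X-\mathbf EX\|_p\le L\|\nabla X\|_p,\qquad\|\delta\omega\|_p\le L(\|\omega\|_p+\|\nabla\omega\|_p).\tag{5}$$

Here $X$ may be vector valued. Mehler's formula gives

$$X-\mathbf EX=\delta\Big(\int_0^\infty e^{-t}P_t\nabla X\,dt\Big),\qquad\|\nabla P_tX\|_p\le(e^{2t}-1)^{-1/2}\|X\|_p.\tag{6}$$

These statements also hold for a single row or column, with $\mathbf E_a,\nabla_a,\delta_a$ and the partial semigroup $P_t^a$.

**Lemma 2.3** ([6, Proposition 3.1]) *Let $X\in\mathbb R^m$ and $\tau\in\mathbb R^{m\times m}$ be square integrable. Suppose that $\mathbf E[X_if(X)]=\sum_j\mathbf E[\tau_{ij}\partial_jf(X)]$ for all $i$ and all smooth $f$ with bounded derivatives. Then $X$ can be coupled with a standard Gaussian vector $Z$ so that $\mathbf E|X-Z|^2\le\mathbf E|\tau-\mathrm{Id}|^2$.*

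The kernel in the sense of [6] is $\mathbf E[\tau\mid X]$. No density is needed, since one can first replace $X$ by $e^{-t}X+(1-e^{-2t})^{1/2}Z'$, with $Z'$ an independent standard Gaussian vector, and then let $t\to0$.

## 3 Definition of the kernel

Attach an external field to each vertex by setting

$$F(\theta,x)=\log\sum_\sigma e^{\theta\cdot\sigma}\prod_{k\le M}U(g_k\cdot s+x_k).$$

We write $\partial_a$ for the derivative in the field of the vertex $a$, and $d=(d_\theta,d_x)$ for the gradient in the fields. For a vector $v$ indexed by vertices, $\partial_v=\sum_av_a\partial_a$, where $v$ is treated as constant in the fields. For a tuple $B$ of vertices, put $F_B=\partial_BF$. All functions are evaluated at $(\theta,x)=0$ after differentiation. In particular $F_i=\langle\sigma_i\rangle$. Set

$$\mathbf m=d_\theta F,\qquad\mathbf n=d_xF,\qquad r_N=|\mathbf n|^2/N.$$

Define $F^{j\pm}$ like $F$, with $\sigma_j$ fixed to $\pm1$ and the term $\theta_j\sigma_j$ omitted. Let $h_j=\frac12(F^{j+}-F^{j-})$ and $\bar F^j=\frac12(F^{j+}+F^{j-})$. Then

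$$F=\bar F^j+\log2\cosh(\theta_j+h_j),\tag{7}$$

so that $\langle\sigma_j\rangle=\tanh h_j$. Changing $g_j$ into $-g_j$ exchanges $F^{j+}$ and $F^{j-}$. Hence $h_j$ and its field derivatives are odd in $g_j$. Direct differentiation gives, for $i\ne j$,

$$\begin{aligned}
N^{1/2}\nabla_{ki}F&=F_{ki}+F_kF_i,\\
N^{1/2}\nabla_{ki}h_j&=\partial_k\partial_ih_j+\bar F^j_k\,\partial_ih_j+\bar F^j_i\,\partial_kh_j,&N^{1/2}\nabla_{kj}h_j&=\bar F^j_k,\\
N^{1/2}\nabla_{ki}\bar F^j&=\bar F^j_{ki}+\bar F^j_k\bar F^j_i+\partial_kh_j\,\partial_ih_j,&N^{1/2}\nabla_{kj}\bar F^j&=\partial_kh_j.
\end{aligned}\tag{8}$$

The main step towards Theorem 1.1 is the following statement about $h=(h_1,\dots,h_N)$.

**Proposition 3.1** *Assume (H) and $r>0$. There is a random $N\times N$ matrix $\tau$ such that*

$$\mathbf E[h_if(h)]=\sum_j\mathbf E[\tau_{ij}\,(\partial_jf)(h)]\tag{9}$$

*for all $i$ and all smooth $f$ with bounded derivatives, and such that*

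$$\tau_{ij}=r\mathbf 1_{i=j}+\mathcal O\big((rN)^{-1}\big).\tag{10}$$

We now define the $i$-th row of $\tau$ and check (9). Set

$$\beta_i=\nabla_ih_i,\qquad b_i=\int_0^\infty e^{-t}P^i_t\beta_i\,dt,\qquad\Gamma_{ij}=b_i\cdot\nabla_ih_j.$$

By (6), $h_i=\delta_ib_i$, so $\Gamma$ satisfies (9). Next, let $\Omega$ be a smooth random antisymmetric operator on $M\times N$ matrices. Since the Hessian of $f$ is symmetric,

$$\sum_j\mathbf E\big[\delta(\Omega\nabla h_j)\,(\partial_jf)(h)\big]=\sum_{j,l}\mathbf E\big[(\Omega\nabla h_j\cdot\nabla h_l)\,(\partial_l\partial_jf)(h)\big]=0.$$

We may thus subtract $\delta(\Omega\nabla h_j)$ from $\Gamma_{ij}$ without affecting (9).

We use two such operators. Let $(e_i)$ be the canonical basis of $\mathbb R^N$, and put

$$\chi=\frac rq(1-F_i^2),\qquad\Omega_1X=\frac\chi N\big(X\mathbf m\otimes e_i-Xe_i\otimes\mathbf m\big).$$

The operator $\Omega_1$ will cancel the leading off-diagonal terms of $\Gamma$. To correct the diagonal, set

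$$\omega_0=\int_0^\infty e^{-t}P_t\nabla r_N\,dt,\qquad\omega_1=\Omega_1\nabla h_i,\qquad\omega=\omega_0-\omega_1,$$

$$\Omega_2X=\frac1r\big((\beta_i\cdot Xe_i)\,\omega-(\omega\cdot X)\,\beta_i\otimes e_i\big).$$

Both operators are antisymmetric. Therefore (9) holds for

$$\tau_{ij}=\Gamma_{ij}-\delta(\Omega_1\nabla h_j)-\delta(\Omega_2\nabla h_j).\tag{11}$$

The next three sections prove (10).

## 4 Adding a pattern

The derivatives of $U$ grow with $N$. We show here that this growth disappears once the pattern is averaged out.

A *system* $\mathsf F$ is one of the functions $F$ or $F^{i\pm}$, built from any subset of the patterns. Let $\mu$ be its Gibbs measure at zero fields, and put $\bar s=\mu(s)$ and $\dot s=s-\bar s$. In statements about a system, $q$ corresponds to its number of patterns. Let $g\in\mathbb R^N$ be an independent standard Gaussian vector.

**Lemma 4.1** *Fix $p\ge2$ and integers $b,A,\Lambda\ge0$. For $L\alpha e^{LD}\le1$, the following hold.*

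*(a) $\|\mu(U^{(b)}(g\cdot s))\|_{L^p(g)}\le Le^D$.*

*(b) There is an event of probability at least $1-\kappa N^{-\Lambda}$ on which*

$$\mu^{\otimes2}(|R-q|>N^{-1/4})\le e^{-N^{1/3}}.\tag{12}$$

*(c) There is $j_0=j_0(A,\Lambda)$ such that, on this event, every signed measure $\rho$ with $|\rho|\le N^A\mu$ satisfies*

$$\|\rho(U^{(b)}(g\cdot s))\|_{L^p(g)}\le Le^D\sum_{j=0}^{j_0}|\rho(\dot s^{\otimes j})|+N^{-\Lambda}.$$

**Proof:** Write $U^{(b)}=\sum_nc_{b,n}\mathrm{He}_n$. Since $|U|\le e^D$, we have $|c_{b,n}|\le e^D(n+b)^{b/2}\le Le^D2^n$. The variable $\rho(\mathrm{He}_n(g\cdot s))$ lies in the $n$-th Wiener chaos and has $L^2$ norm $|\rho(s^{\otimes n})|$. By hypercontractivity, its $L^p$ norm is at most $p^{n/2}|\rho(s^{\otimes n})|$. Taking $\eta=1/(32p)$ in (4),

$$|\rho(s^{\otimes n})|^2=\rho^{\otimes2}(R^n)\le N^{2A}\big(\eta^n+4e^{-\eta^2N/4}\big).$$

Split the Hermite series of $\rho(U^{(b)}(g\cdot s))$ at $\ell=\lfloor\log^2N\rfloor$. The part $n\le\ell$ has $L^{2p}$ norm at most $Le^DN^A$. The whole series is polynomially bounded in $N$, so the part $n>\ell$ is polynomially bounded in $L^{2p}$. Its $L^2$ norm is at most $\|U^{(b)}\|_\infty\sup_{n>\ell}|\rho(s^{\otimes n})|$, which decays faster than any power of $N$. By interpolation, so does its $L^p$ norm. The choice $\rho=\mu$, $A=0$ proves (a).

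For a system with no fixed spin, (3) with $n$ a small multiple of $N^{1/2}$ gives

$$\mathbf E\,\mu^{\otimes2}(|R-q|>N^{-1/4})\le e^{-N^{1/2}/\kappa}.$$

Fixing $\sigma_i$ multiplies $\mu$ by at most $1+e^{2|h_i|}$. By (a), $F_k^{i\pm}=\mathcal O(1)$. Since $h_i$ is odd in $g_i$, (5) and (8) yield $h_i=\mathcal O(1)$. Hence $\mathbf P(|h_i|>N^{1/4})\le\kappa N^{-\Lambda}$, and (b) follows from Markov's inequality.

For (c), use $|\rho(s^{\otimes n})|\le\sum_j\binom nj|\bar s|^{n-j}|\rho(\dot s^{\otimes j})|$. We have $|\bar s|^2=\mu^{\otimes2}(R)\le2\eta$, so $2p^{1/2}|\bar s|\le1/2$. Summing over $n$, the part $n\le\ell$ has $L^p$ norm at most

$$Le^D\sum_{j\le\ell}(4p^{1/2})^j|\rho(\dot s^{\otimes j})|.$$

The product $\dot s\cdot\dot s'$ is the average of $(s-s'')\cdot(s'-s''')$ over two more replicas. Jensen's inequality and (12) give

$$|\rho(\dot s^{\otimes j})|^2\le N^{2A}4^j\mu^{\otimes2}(|R-q|^j)\le N^{2A}4^j\big(N^{-j/4}+2^je^{-N^{1/3}}\big).\tag{13}$$

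The terms $j_0<j\le\ell$ therefore contribute $o(N^{-\Lambda})$ if $j_0$ is large enough. □

Suppose now that the system $\mathsf F$ contains the pattern $k$. Let $\mathsf F^{\setminus k}$ be the system without it, and $\mu_{\theta,x}$ the Gibbs measure of $\mathsf F^{\setminus k}$. Set

$$\Delta_k=\mathsf F-\mathsf F^{\setminus k}=\log\mu_{\theta,x}\big(U(g_k\cdot s+x_k)\big).$$

**Lemma 4.2** *Let $v_1,\dots,v_n=\mathcal O(1)$ be field directions that do not depend on $g_k$ and have zero $k$-th coordinate. For $P\subset\{1,\dots,n\}$, put $\partial_P=\prod_{t\in P}\partial_{v_t}$ and*

$$\mathcal D_j(P)=N^{-j/2}\big|d_\theta^j\,\partial_P\mathsf F^{\setminus k}\big|.$$

*For all $b,p,\Lambda$ there is $j_0$, independent of $D$, such that for $L\alpha e^{LD}\le1$,*

$$\|\partial_k^b\partial_{v_1}\cdots\partial_{v_n}\Delta_k\|_p\le Le^{LD}\Big\|\sum_\pi\prod_{P\in\pi}\sum_{j=1}^{j_0}\mathcal D_j(P)\Big\|_p+\kappa N^{-\Lambda}.$$

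*Here $\pi$ runs over the partitions of $\{1,\dots,n\}$, and the sum equals $1$ if $n=0$.*

**Proof:** Condition on everything except $g_k$. By homogeneity, we may take $|v_t|=1$ in the conditional estimate.

By the chain rule, the derivative is a finite sum of products of terms $\rho_P(U^{(b')}(g_k\cdot s))$, divided by powers of $\mu(U(g_k\cdot s))\ge e^{-D}$. Here $\rho_P=\partial_P\mu_{\theta,x}$, and the nonempty sets $P$ in each product form a partition. We have $|\rho_P|\le N^A\mu$ with $A=A(n)$. Apply Hölder's inequality in $g_k$, then Lemma 4.1(a) to the factors with $P=\emptyset$, and Lemma 4.1(c) to the others.

If $P\ne\emptyset$, then $\rho_P(1)=0$. For $j\ge1$, keep $\bar s$ fixed and expand $\mu_{\theta,x}(\dot s^{\otimes j})$ in cumulants. These are the tensors $N^{-j'/2}d_\theta^{j'}\mathsf F^{\setminus k}$, the first one being shifted by $-\bar s$. Their norms are at most $L$, because $|\dot s|\le2$. Leibniz's rule gives

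$$|\rho_P(\dot s^{\otimes j})|\le L\sum_{\pi\text{ partition of }P}\ \prod_{P'\in\pi}\sum_{j'=1}^j\mathcal D_{j'}(P').$$

This produces the main term. All factors are polynomially bounded in $N$, with an exponent depending only on $n$ and $b$. So the additive errors and the exceptional event contribute at most $\kappa N^{-\Lambda}$, if Lemma 4.1 is applied with a sufficiently large exponent in place of $\Lambda$. □

## 5 Estimates on the cumulants

For a tuple $B$ of vertices, let $|B|$ be its length and $\#B$ its number of distinct vertices. The next proposition says that each additional vertex gains a factor $N^{-1/2}$.

**Proposition 5.1** *For every system and every nonempty tuple $B$ of fixed length,*

$$\mathsf F_B=\mathcal O\big(N^{(1-\#B)/2}\big),\qquad\partial_Bh_i=\mathcal O\big(N^{-\#B/2}\big),\qquad\partial_B\Delta_k=\mathcal O\big(N^{-\#(B\setminus k)/2}\big).$$

**Proof:** Derivatives of $h_i$ and $F^{i\pm}$ in $\theta_i$ vanish, and we disregard them. Oddness in $g_i$, together with (5) and (8), gives

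$$\|\partial_Bh_i\|_p\le L\Big(\frac1N\sum_{k\le M}\|\bar F^i_{Bk}\|_p^2\Big)^{1/2}.\tag{14}$$

When $B$ consists of spins, $\mathsf F_B$ is a cumulant of bounded variables. In that case $\mathsf F_B$, $\partial_Bh_i$ and $\mathcal D_j(B)$ are bounded by $L$.

*Step 1: a rough bound.* Let $B=B_0J$ be a tuple of $n\ge2$ spins, in which each of the $j$ entries of $J$ occurs only once. We claim that

$$\|\mathsf F_B\|_p\le\kappa N^{-j/(4p)}.\tag{15}$$

We use the classical representation of cumulants by roots of unity. Let $\zeta$ be a primitive $n$-th root of unity, and $Y=\sum_{t\le n}\zeta^t\sigma^t$ for $n$ replicas. The cumulants of $Y$ of order less than $n$ vanish, so $n\mathsf F_B=\mu^{\otimes n}(\prod_{l\in B}Y_l)$.

For an independent copy $Y'$, the quantity $Y\cdot\overline{Y'}/N$ is a linear combination of overlaps whose coefficients sum to zero. Hence the average of $\mathsf F_{B_0J'}^2$ over all $j$-tuples of spins $J'$ is at most $L\mu^{\otimes2}(|R-q|^j)$. By exchangeability of the columns and Lemma 4.1(b), $\mathbf E\,\mathsf F_B^2\le\kappa N^{-j/4}$. Since $\mathsf F_B$ is bounded, (15) follows.

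*Step 2: tuples of spins.* We prove by induction on $t\ge0$ that

$$\partial_Bh_i=\mathcal O\big(N^{-\min(\#B,t)/2}\big)\quad\text{for all nonempty tuples of spins }B.\tag{$\mathrm P_t$}$$

The case $t=0$ is clear.

Suppose that $B'$ is nonempty and is obtained from $B$ by deleting all copies of one of its spins $l$. By (7) and the chain rule,

$$|F_B|\le L\sum_{\pi\text{ of }B'}\prod_{P\in\pi}|\partial_Ph_l|,\qquad|F_B^{i\pm}-F_B|\le L\sum_{\pi\text{ of }B}\prod_{P\in\pi}|\partial_Ph_i|,\tag{16}$$

where the sums run over partitions. Thus $(\mathrm P_t)$ implies $\mathsf F_B=\mathcal O(N^{-\min(\#B-1,t)/2})$.

The quantity $\mathcal D_j(P)^2$ is the average of $(\mathsf F^{\setminus k}_{PJ})^2$ over $j$-tuples of spins $J$. Call $J$ *generic* if its entries are distinct and lie outside $P$. All but a fraction $L/N$ of the tuples are generic. So $(\mathrm P_t)$ also implies $\mathcal D_j(P)=\mathcal O(N^{-\min(\#P,t)/2})$.

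Assume now $(\mathrm P_{t-1})$. Fix $p$ and an integer $e$, and consider only tuples with $|B|-\#B\le e$. This restriction is preserved by taking subtuples and by appending a generic $J$. Let $\Xi$ be the maximum of $\|\partial_Bh_i\|_p$ over all $i$, all subsets of the patterns, and all such $B$ with $t\le\#B\le e+2pt$. Tuples with larger $\#B$ satisfy $\|\partial_Bh_i\|_p\le\kappa N^{-t/2}$ by (15), and only bounded lengths will occur.

If $\#B\ge t$, then for every partition $\pi$ of $B$,

$$\Big\|\prod_{P\in\pi}\partial_Ph_i\Big\|_p\le L\Xi+\kappa N^{-t/2}.\tag{17}$$

For a single block, this was just observed. If $t=1$, bound all factors but one by $L$. If $t\ge2$ and there are several blocks, then $\sum_P\min(\#P,t-1)\ge t$, and $(\mathrm P_{t-1})$ applies.

By (16) and (17), $\|\mathsf F_B\|_p\le L\Xi+\kappa N^{-t/2}$ whenever $\#B\ge t+1$. Apply this to generic $J$, and apply $(\mathrm P_{t-1})$ to the others. We obtain

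$$\|\mathcal D_j(P)\|_p\le L\Xi+\kappa N^{-t/2}\qquad\text{if }\#P\ge t.$$

The same three cases now prove (17) with $\mathcal D_{j}(P)$ in place of $\partial_Ph_i$, where $j$ may vary with $P$. Since $\mathsf F_{Bk}=\partial_k\partial_B\Delta_k$, Lemma 4.2 gives

$$\|F^{i\pm}_{Bk}\|_p\le Le^{LD}\Xi+\kappa N^{-t/2}$$

for every $B$ entering the definition of $\Xi$. Inserting this in (14),

$$\Xi\le L\alpha^{1/2}e^{LD}\,\Xi+\kappa N^{-t/2}.$$

Under the smallness condition on $\alpha$, the coefficient of $\Xi$ is at most $1/2$. As $\Xi$ is finite, $(\mathrm P_t)$ follows.

*Step 3: general tuples.* Suppose that the bound on $\mathsf F_B$ holds for all tuples with at most $n$ distinct patterns. Step 2 gives the case $n=0$. Separating generic $J$ from the others, we get $\mathcal D_j(P)=\mathcal O(N^{-\#P/2})$ for such tuples $P$. Lemma 4.2 then proves the bound on $\partial_B\Delta_k$ when $B$ contains at most $n$ patterns other than $k$. Since $\mathsf F_B=\partial_B\Delta_k$ for $k\in B$, this completes the induction on $n$. The bound on $\partial_Bh_i$ follows from (14). □

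Derivatives in the disorder obey the same rule. A derivative $\partial_a$ carries one vertex, and a derivative $\nabla_{ki}$ carries two.

**Lemma 5.2** *Differentiate $F$, $h_j$ or $F-\bar F^j$ a fixed positive number of times, in the fields or in the disorder. Form an array by fixing some of the vertices involved and letting the others vary. Let $V$ be the number of distinct fixed vertices, with $j$ counted as fixed in the last two cases. Then the array is $\mathcal O(N^{(1-V)/2})$.*

**Proof:** Associate the vertex set $B$ with $F_B$ and $\bar F^j_B$, and the set $B\cup\{j\}$ with $\partial_Bh_j$. Associate $\{k,i\}$ with the factor $N^{-1/2}$ produced by $\nabla_{ki}$. By Proposition 5.1, a factor whose set has $w$ elements is $\mathcal O(N^{(1-w)/2})$.

By (8) and induction, each derivative of $F$ or $h_j$ is a finite sum of products of such factors. In each product, the sets form a connected hypergraph covering all the vertices involved. If there are $V'$ of these vertices, connectedness gives $\sum(w-1)\ge V'-1$. The entry is therefore $\mathcal O(N^{(1-V')/2})$. By (7) and the chain rule, the same holds for $F-\bar F^j$. There are at most $LN^{V'-V}$ entries with a given $V'$, and we sum their squares. □

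We shall use this lemma without further mention. For example, when $i\ne j$:

- $\mathbf m$, $\mathbf n$, $\nabla\mathbf m$, $\nabla\mathbf n$ and $d^2F$ are $\mathcal O(N^{1/2})$;
- $dh_j$, $d^2h_j$, $\nabla h_j$, $\nabla^2h_j$, $\nabla_adF$ and $\nabla_ad^2F$ are $\mathcal O(1)$;
- $d\partial_ih_j$, $\nabla_ih_j$ and $\nabla\nabla_ih_j$ are $\mathcal O(N^{-1/2})$.

For a random direction $v=\mathcal O(1)$, the Cauchy–Schwarz inequality gives only $\partial_vh_i=\mathcal O(1)$. We gain a factor $N^{-1/2}$ when $v$ is spread out and depends weakly on each row and column.

**Lemma 5.3** *Suppose that $v_a=\mathcal O(N^{-1/2})$ and $\nabla_av=\mathcal O(N^{-1/2})$ for every vertex $a$. Then $\partial_vh_i$ and $\partial_vF_a$ are $\mathcal O(N^{-1/2})$ for all $i$ and $a$.*

**Proof:** Set $\Xi_1=\max_i\|\partial_vh_i\|_p$ and $\Xi_2=\max_k\|\partial_vF_k\|_p$. Since $\partial_vF_l=(1-F_l^2)(v_l+\partial_vh_l)$,

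$$\|\partial_vF_l\|_p\le\Xi_1+\kappa N^{-1/2}.\tag{18}$$

Given a spin $i$, let $v'=\mathbf E_iv$. By (5), $v-v'=\mathcal O(N^{-1/2})$. Hence

$$\partial_vh_i=\partial_{v'}h_i+\mathcal O(N^{-1/2}),\qquad\partial_{v'}\bar F^i_k=\partial_vF_k+\mathcal O(N^{-1/2}).$$

The variable $\partial_{v'}h_i$ is odd in $g_i$, with gradient $N^{-1/2}d_x\partial_{v'}\bar F^i$. As in (14), we obtain $\Xi_1\le L\alpha^{1/2}\Xi_2+\kappa N^{-1/2}$.

Given a pattern $k$, let $v'$ now be $\mathbf E_kv$ with its $k$-th coordinate set to zero. Again $v-v'=\mathcal O(N^{-1/2})$. Apply Lemma 4.2 to $\partial_{v'}F_k=\partial_k\partial_{v'}\Delta_k$. For $j\ge2$,

$$\mathcal D_j\le|v'|\,N^{-j/2}|d^{j+1}F^{\setminus k}|=\mathcal O(N^{-1/2}).$$

The quantity $\mathcal D_1^2$ is the average over $l$ of the squares of

$$\partial_{v'}F_l^{\setminus k}=\partial_{v'}F_l-\partial_{v'}\partial_l\Delta_k=\partial_vF_l+\mathcal O(N^{-1/2}),$$

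where we used $d\partial_l\Delta_k=\mathcal O(N^{-1/2})$ from Proposition 5.1. With (18), this gives $\Xi_2\le Le^{LD}\Xi_1+\kappa N^{-1/2}$. The two inequalities imply $\Xi_1+\Xi_2\le\kappa N^{-1/2}$ for small $\alpha$. □

## 6 Proof of Proposition 3.1

*Step 1: one spin.* Lemma 5.3 applies to $N^{-1/2}\mathbf m$ and $N^{-1/2}\mathbf n$, extended by zero to the other vertices. Thus

$$\partial_{\mathbf m}h_j,\ \ \partial_{\mathbf n}h_j,\ \ \partial_{\mathbf n}F_a=\mathcal O(1).\tag{19}$$

By (8),

$$\nabla_{kl}r_N=2N^{-3/2}\big(\partial_{\mathbf n}F_{kl}+F_k\,\partial_{\mathbf n}F_l+F_l\,\partial_{\mathbf n}F_k\big)=\mathcal O(N^{-3/2}),$$

where $|\partial_{\mathbf n}F_{kl}|\le|\mathbf n||dF_{kl}|=\mathcal O(1)$. Therefore

$$\nabla_ar_N=\mathcal O(N^{-1}),\qquad\nabla r_N=\mathcal O(N^{-1/2}),\qquad r_N-\mathbf Er_N=\mathcal O(N^{-1/2}).\tag{20}$$

By (7) and (8), $\beta_i=N^{-1/2}(\mathbf n-F_id_xh_i)$ and $\nabla_i\beta_i=N^{-1}d_x^2h_i$. Expanding $|\beta_i|^2$ and using (19) and (20), we get

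$$|\beta_i|^2=r_N+\mathcal O(N^{-1}),\qquad\nabla|\beta_i|^2=\mathcal O(N^{-1/2}),\qquad\nabla_i\beta_i=\mathcal O(N^{-1}).\tag{21}$$

By (5), both $\beta_i$ and $b_i$ equal $\mathbf E_i\beta_i+\mathcal O(N^{-1})$. A second application of (5) gives $h_i=g_i\cdot\mathbf E_i\beta_i+\mathcal O(N^{-1})$. In particular,

$$\Gamma_{ii}=r_N+\mathcal O(N^{-1}).\tag{22}$$

Let $\phi$ be smooth with bounded derivatives, and put $\bar\phi(t)=\mathbf E\phi(t^{1/2}\xi)$. This function has bounded derivatives on $[0,\infty)$. Given the other columns, $g_i\cdot\mathbf E_i\beta_i$ is Gaussian with variance $|\mathbf E_i\beta_i|^2=r_N+\mathcal O(N^{-1})$. Hence

$$\mathbf E_i\phi(h_i)=\bar\phi(r_N)+\mathcal O(N^{-1}).\tag{23}$$

Take $\phi=\tanh^2$ and expand around $\mathbf Er_N$. By (20), $\mathbf E\langle R\rangle=\Phi(\mathbf Er_N)+\mathcal O(N^{-1})$. By (3), $\mathbf E\langle R\rangle=\Phi(r)+\mathcal O(N^{-1})$. Since $\Phi'$ is bounded away from zero on bounded intervals,

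$$\mathbf Er_N=r+\mathcal O(N^{-1}),\qquad r_N=r+\mathcal O(N^{-1/2}).\tag{24}$$

*Step 2: two spins.* Fix $j\ne i$, and set

$$\mathbf a=N^{-1/2}\,\mathbf E_i\mathbf E_j\mathbf n,\qquad Q=N^{-1}\,\mathbf E_i\mathbf E_jd_x^2F,\qquad J=g_i\cdot Qg_j.$$

By (5), each of $N^{-1/2}\mathbf n$, $\beta_i$, $\beta_j$ equals $\mathbf a+\mathcal O(N^{-1/2})$, and $N^{-1}d_x^2F=Q+\mathcal O(N^{-1})$. Together with (19), this gives $Q\mathbf a=\mathcal O(N^{-1})$. Since $\mathbf a$ and $Q$ are independent of $(g_i,g_j)$,

$$Q,\ Qg_j,\ J=\mathcal O(N^{-1/2}),\qquad Q\mathbf a,\ \ \mathbf a\cdot Qg_j=\mathcal O(N^{-1}).\tag{25}$$

We claim that

$$N^{-1/2}d_xh_j=Qg_j+\mathcal O(N^{-1}),\qquad\partial_ih_j=(1-F_i^2)J+\mathcal O(N^{-1}).\tag{26}$$

For the first relation, $N^{-1/2}d_xh_j-Qg_j$ is odd in $g_j$. Its gradient in $g_j$ is $N^{-1}d_x^2\bar F^j-Q=\mathcal O(N^{-1})$, so (5) applies. For the second, use $d_xF_i=(1-F_i^2)d_xh_i$ and the first relation with $i$ in place of $j$:

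$$\nabla_j\partial_ih_j=N^{-1/2}d_x\bar F^j_i=N^{-1/2}d_xF_i+\mathcal O(N^{-1})=(1-F_i^2)Qg_i+\mathcal O(N^{-1}).$$

As $F_i^2-\mathbf E_jF_i^2=\mathcal O(N^{-1/2})$, it remains to apply (5) to $\partial_ih_j-(1-\mathbf E_jF_i^2)J$, which is odd in $g_j$.

Substituting (26) into (8) gives

$$\nabla_ih_j=(1-F_i^2)J\,\mathbf a+F_i\,Qg_j+\mathcal O(N^{-1}).\tag{27}$$

Take the inner product with $b_i=\mathbf a+\mathcal O(N^{-1/2})$. By (24) and (25),

$$\Gamma_{ij}=r(1-F_i^2)J+\mathcal O(N^{-1}).\tag{28}$$

*Step 3: the first correction.* For every $j$, including $j=i$, (8) gives

$$\nabla h_j=\beta_j\otimes e_j+N^{-1/2}\big(\mathbf n\otimes d_\theta h_j+d_xh_j\otimes\mathbf m\big)+\mathcal O(N^{-1/2}).\tag{29}$$

Put $w_j=N^{-1}(\nabla h_j)\mathbf m$, so that

$$\Omega_1\nabla h_j=\chi\,w_j\otimes e_i-N^{-1}\chi\,\nabla_ih_j\otimes\mathbf m.\tag{30}$$

Both $w_j$ and $\nabla w_j$ are $\mathcal O(N^{-1/2})$. Since $r/q\le L$, the variable $\chi$ is a bounded function of $h_i$ with bounded derivative. In particular,

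$$\omega_1,\ \nabla\omega_1=\mathcal O(N^{-1/2}).\tag{31}$$

Let $j\ne i$. By (3), $|\mathbf m|^2/N=\langle R\rangle=q+\mathcal O(N^{-1/2})$. From (29), (19) and (26), and from Lemma 5.2 for the derivative, we obtain

$$w_j=q\,Qg_j+\mathcal O(N^{-1}),\qquad\beta_i\cdot w_j=\mathcal O(N^{-1}),\qquad\nabla_iw_j=\mathcal O(N^{-1}).\tag{32}$$

Applying (5) to $w_j-qQg_j$ gives $\delta_iw_j=qJ+\mathcal O(N^{-1})$. Since $\nabla_i\chi$ is a bounded multiple of $\beta_i$,

$$\delta_i(\chi w_j)=\chi\,\delta_iw_j-\nabla_i\chi\cdot w_j=r(1-F_i^2)J+\mathcal O(N^{-1}).$$

The last term of (30) and its gradient are $\mathcal O(N^{-1})$. By (5), so is its image under $\delta$. Comparing with (28),

$$\Gamma_{ij}-\delta(\Omega_1\nabla h_j)=\mathcal O(N^{-1})\qquad(j\ne i).$$

On the diagonal, use (22), (24) and $\delta\omega_0=r_N-\mathbf Er_N$. Altogether, for every $j$,

$$\Gamma_{ij}-\delta(\Omega_1\nabla h_j)=(r+\delta\omega)\mathbf 1_{i=j}+\mathcal O(N^{-1}).\tag{33}$$

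*Step 4: the second correction.* By (20), every row and column of $\omega_0$ is $\mathcal O(N^{-1})$. Since $\omega_0=\int_0^\infty\nabla P_tr_N\,dt$, the array $\nabla_a\omega_0$ has the same entries as $\int_0^\infty e^{-t}\nabla P_t\nabla_ar_N\,dt$. By (6), $\nabla_a\omega_0=\mathcal O(N^{-1})$. With (31) and (5), it follows that $\omega$, $\nabla\omega$ and $\delta\omega$ are $\mathcal O(N^{-1/2})$.

Set $X_j=\beta_i\cdot\nabla_ih_j$ and $Y_j=\omega\cdot\nabla h_j$. Then

$$r\,\delta(\Omega_2\nabla h_j)=X_j\,\delta\omega-\nabla X_j\cdot\omega-Y_j\,\delta_i\beta_i+\beta_i\cdot\nabla_iY_j.\tag{34}$$

Both $X_j-r\mathbf 1_{i=j}$ and $\nabla X_j$ are $\mathcal O(N^{-1/2})$. This follows from Lemma 5.2 if $j\ne i$, and from (21) and (24) if $j=i$. The first two terms of (34) thus add up to $r\mathbf 1_{i=j}\delta\omega+\mathcal O(N^{-1})$. Since $\delta_i\beta_i=\mathcal O(1)$, the last two terms are $\mathcal O(N^{-1})$ as soon as

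$$Y_j=\mathcal O(N^{-1}),\qquad\beta_i\cdot\nabla_iY_j=\mathcal O(N^{-1}).\tag{35}$$

We check (35) separately for the contributions of $\omega_1$ and $\omega_0$.

By antisymmetry, $\omega_1\cdot\nabla h_i=0$. For $j\ne i$,

$$\omega_1\cdot\nabla h_j=\chi\,(w_i\cdot\nabla_ih_j-\beta_i\cdot w_j).$$

In the first product, both factors and their gradients are $\mathcal O(N^{-1/2})$. The second product and its gradient in $g_i$ are $\mathcal O(N^{-1})$, by (21) and (32). This settles the contribution of $\omega_1$.

For $\omega_0$, the bounds at the start of this step show that $v=(\omega_0^{\mathsf T}\mathbf n,\ \omega_0\mathbf m)$ satisfies the hypotheses of Lemma 5.3. By (29),

$$\omega_0\cdot\nabla h_j=\omega_0e_j\cdot\beta_j+N^{-1/2}\partial_vh_j+\mathcal O(N^{-1})=\mathcal O(N^{-1}).$$

Now differentiate $\omega_0\cdot\nabla h_j$ in $g_i$, along $\beta_i$. The term containing $\nabla_i\omega_0$ is $\mathcal O(N^{-1})$. If $j\ne i$, the other term is $\mathcal O(N^{-1})$ because $\nabla\nabla_ih_j=\mathcal O(N^{-1/2})$. If $j=i$, it equals $\frac12\omega_0\cdot\nabla|\beta_i|^2$, which is $\mathcal O(N^{-1})$ by (21). This proves (35).

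We have shown that $\delta(\Omega_2\nabla h_j)=\mathbf 1_{i=j}\delta\omega+\mathcal O((rN)^{-1})$. Together with (11) and (33), this gives (10). □

## 7 Proof of Theorem 1.1

**Proof of part 1:** Restrict (9) to functions of the first $m$ coordinates. Apply Lemma 2.3 to $r^{-1/2}(h_i)_{i\le m}$, with the matrix $(\tau_{ij}/r)_{i,j\le m}$. We obtain a coupling for which

$$\sum_{i\le m}\mathbf E(h_i-r^{1/2}Z_i)^2\le\frac1r\sum_{i,j\le m}\mathbf E(\tau_{ij}-r\mathbf 1_{i=j})^2\le\frac{\kappa m^2}{r^3N^2}.$$

Since $\tanh$ is $1$-Lipschitz, $Z$ satisfies (1).

To replace $Z$ by a function of $G$, partition $[-1,1]^m$ into finitely many Borel cells of diameter at most $1/N$. Conditionally on $(\langle\sigma_i\rangle)_{i\le m}$ lying in a cell of positive probability, the law of $G$ has no atoms. Some measurable function of $G$ therefore has the same conditional law as $Z$. These functions combine into a standard Gaussian vector $z$ with $\mathcal E_m(z)^{1/2}\le\mathcal E_m(Z)^{1/2}+2/N$. This proves (1).

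Finally, (3) and $q\le r$ show that every family satisfies $\mathcal E_m(z)\le2m(\mathbf E\langle R\rangle+q)\le\kappa m(r+N^{-1})$. □

For part 2, we exhibit a correlation of order $1/N$ between two magnetizations. Constants may now depend on $u$ and $\alpha_*$. Let $(q_*,r_*)$ solve (2) at $\alpha_*$, so that $r_*>0$ and $r=r_*+\mathcal O(N^{-1})$.

**Lemma 7.1** *Under the assumptions of part 2, there are $\phi\in C_c^\infty(\mathbb R)$ and $c>0$ such that $\operatorname{Cov}(\phi(h_1),\phi(h_2))\ge c/N$ for large $N$.*

**Proof:** *Step 1: choice of $\phi$.* Put $\psi=\phi'\tanh$. We choose $\phi$ so that

$$\bar\phi'(r_*)=0,\qquad\bar\psi(r_*)\ne0.\tag{36}$$

By Gaussian integration by parts, these two quantities are nonzero multiples of the integrals of $\phi$ against $y^2-r_*$ and $y\tanh y-r_*\tanh'y$, under $\mathcal N(0,r_*)$. The two functions are linearly independent, so such a choice is possible.

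*Step 2: the main term.* Take $\mathbf a,Q,J$ from Section 6 for the spins $1$ and $2$. Set $y_i=g_i\cdot\mathbf a$ and $T_i=(1-\mathbf E_i)\phi(h_i)$. By (5), $h_i=y_i+\mathcal O(N^{-1/2})$ for $i=1,2$.

Let $W=\phi'(y_1)\,J\tanh y_2$. By (27), $\nabla_2(\phi(h_1)-W)=\mathcal O(N^{-1})$. Integration by parts and (25) show that $\mathbf E_1W$ and $\mathbf E_2W$ are $\mathcal O(N^{-1})$. Hence (5) gives

$$(1-\mathbf E_2)T_1=\phi'(y_1)\,J\tanh y_2+\mathcal O(N^{-1}).$$

The same holds with the indices exchanged. Since $\mathbf E_1$ and $\mathbf E_2$ are commuting orthogonal projections,

$$\mathbf E[T_1T_2]=\mathbf E\big[(1-\mathbf E_2)T_1\,(1-\mathbf E_1)T_2\big]=\mathbf E[J^2\psi(y_1)\psi(y_2)]+\mathcal O(N^{-3/2}).$$

For a fixed matrix $A$ and a standard Gaussian vector $g$,

$$\mathbf E_g\big[|Ag|^2\psi(g\cdot\mathbf a)\big]=|A|^2\,\mathbf E_g\psi(g\cdot\mathbf a)+|A\mathbf a|^2\,\mathbf E_g\psi''(g\cdot\mathbf a).$$

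Apply this in $g_2$ and then in $g_1$. Using (25) and $|\mathbf a|^2=r_*+\mathcal O(N^{-1/2})$, we find

$$\mathbf E[T_1T_2]=\bar\psi(r_*)^2\,\mathbf E|Q|^2+\mathcal O(N^{-3/2}).\tag{37}$$

*Step 3: passage to the covariance.* By (23), (24) and (36), $\mathbf E_i\phi(h_i)=\bar\phi(r_*)+\mathcal O(N^{-1})$. Hence

$$\sum_{i\le N}\phi(h_i)=N\bar\phi(r_*)+\sum_{i\le N}T_i+\mathcal O(1),\qquad\operatorname{Var}\phi(h_1)=\mathbf ET_1^2+\mathcal O(N^{-1}).$$

By (37), $\|\sum_iT_i\|_2\le\kappa N^{1/2}$. The variances of $\sum_i\phi(h_i)$ and $\sum_iT_i$ thus differ by at most $\kappa N^{1/2}$. Expanding both by exchangeability gives

$$\operatorname{Cov}(\phi(h_1),\phi(h_2))=\bar\psi(r_*)^2\,\mathbf E|Q|^2+\mathcal O(N^{-3/2}).\tag{38}$$

*Step 4: nondegeneracy.* Keeping only the diagonal entries of $d_x^2F$,

$$\mathbf E|Q|^2\ge\frac\alpha N\,\mathbf EF_{kk}^2-\kappa N^{-3/2}.$$

Let $\mu$ be the Gibbs measure without the pattern $k$, and put $Z_b=\mu(U^{(b)}(g_k\cdot s))$. Then $F_{kk}=Z_2/Z_0-(Z_1/Z_0)^2$. In the notation of Lemma 4.1,

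$$\mathbf E_k\Big[\big(Z_b-V^{(b)}_{|\bar s|^2}(g_k\cdot\bar s)\big)^2\Big]=\sum_nc_{b,n}^2\big|\mu(s^{\otimes n})-\bar s^{\otimes n}\big|^2.$$

The right side tends to zero in probability. Indeed, the proof of Lemma 4.1(c) applies with the term $j=0$ removed, and (13) with $A=0$ bounds the remaining terms. Moreover $|\bar s|^2\to q_*$ in probability, and the effect of the smoothing on $V_q$ and its derivatives tends to zero.

It follows that $F_{kk}$ converges in law to $(\log V_{q_*})''(q_*^{1/2}\xi)$, where $V$ is built from the original potential. The function $\log V_{q_*}$ is smooth and bounded, and it is not constant because $r_*>0$. So its second derivative does not vanish identically. As $q_*>0$, Fatou's lemma gives $\liminf_N\mathbf EF_{kk}^2>0$. The lemma follows from (38). □

**Proof of part 2:** Let $z$ be any family of independent standard Gaussian variables, and set

$$S=m^{-1/2}\sum_{i\le m}\phi(h_i),\qquad S'=m^{-1/2}\sum_{i\le m}\phi(r^{1/2}z_i).$$

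Since $\phi\circ\tanh^{-1}$ is Lipschitz, both $\|S-S'\|_2$ and $\|\phi(h_1)-\phi(r^{1/2}z_1)\|_2$ are at most $\kappa\,\mathcal E_m(z)^{1/2}$. By (25) and (38), the variance of $S$ is bounded uniformly in $m\le N$. Also $\operatorname{Var}S'=\operatorname{Var}\phi(r^{1/2}z_1)$. Therefore

$$(m-1)\operatorname{Cov}(\phi(h_1),\phi(h_2))=\operatorname{Var}S-\operatorname{Var}\phi(h_1)\le\kappa\,\mathcal E_m(z)^{1/2}.$$

Lemma 7.1 now gives $\mathcal E_m(z)\ge c\,m^2/N^2$ for $2\le m\le N$. □
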